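# A Short Proof of the Expressiveness Theorem for Safe First-Order Logical Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gillis and Van den Bussche proved that safe first-order logical decision trees have the same expressive power as boolean combinations of safe existential sentences. We give a short, self-contained proof. Both directions follow from one identity, which can be read off from the definition of the semantics.

## 1 Introduction

First-order logical decision trees (FOLDTs) were introduced by Blockeel and De Raedt [1] as a hypothesis language for relational learning. Their nodes test conjunctions of literals. Different nodes may share variables, so the meaning of a test depends on where it stands in the tree. For example, in a graph with blue nodes $B$ and edges $E$, the test $E(x,y)$ asks at the root whether there is an edge. On the left branch below a test $B(x)$, it asks whether there is an edge leaving a blue node.

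How much can such trees express? Gillis and Van den Bussche [3] settled this for *safe* trees: the answer is the boolean combinations of safe existential sentences. Their proof, the only one we know of, has six lemmas. One direction rewrites the formula of each node into a normal form. The other gives three tree constructions, for conjunction, negation and existential sentences, and verifies each separately.

Our proof rests on the observation that the condition added by a right turn is, by definition, the negation of the sentence of the left sibling. If this sentence is left unexpanded, the semantics becomes a one-line recurrence. For an arbitrary safe tree, the recurrence gives one direction of the theorem. For a tree that lists the rows of a truth table, it gives the other. We need neither the rewriting nor any closure property of trees, and we do not need to show that the leaves of a general tree partition the interpretations.

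Several ingredients come from earlier work. The conjunction $\pi_n$ used below is the *associated query* of Blockeel and De Raedt, who also related FOLDTs to first-order decision lists [1,2]. Separating the quantifier-free part of a node formula from its closed part, renaming variables apart, and using a chain of right children all occur in [3]. Our truth-table tree uses the known fact that every boolean function has a decision list [5] whose tests are monotone terms; see Guijarro, Lavín and Raghavan [4] for such lists. Our contribution is the short derivation, which assumes no result from these papers.

## 2 Preliminaries

Let $\tau$ be a relational vocabulary. Interpretations of $\tau$ have nonempty domains, finite or infinite. A *boolean query* assigns yes or no to each interpretation. A sentence *expresses* the query that answers yes exactly on its models.

A *literal* is an atom over a relation symbol of $\tau$ (a *positive* literal) or the negation of one (a *negative* literal). The empty conjunction is `true` and the empty disjunction is `false`. We write $\exists\varphi$ for the sentence obtained by existentially quantifying all free variables of $\varphi$. We use two elementary equivalences:

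$$\exists(\varphi\vee\psi)\equiv\exists\varphi\vee\exists\psi, \tag{1}$$

$$\exists(\varphi\wedge\psi)\equiv\exists\varphi\wedge\exists\psi\quad\text{if $\varphi$ and $\psi$ share no free variable.} \tag{2}$$

## 3 First-Order Logical Decision Trees

We use the definitions of [3]. A *FOLDT* is a finite binary tree $T$ in which each internal node $p$ carries a conjunction of literals $\lambda_p$, and each leaf carries yes or no.

Each node $n$ has a formula $\alpha_n$. At the root it is `true`. If $p$ has left child $u$ and right child $v$, then

$$\alpha_u:=\alpha_p\wedge\lambda_p,\qquad \alpha_v:=\alpha_p\wedge\neg\exists(\alpha_p\wedge\lambda_p).$$

Put $\beta_n:=\exists\alpha_n$. The query of $T$ is the one expressed by

$$\Phi_T:=\bigvee\{\beta_\ell\mid \ell\text{ is a leaf labeled yes}\}.$$

Two pieces of notation describe the path from the root to a node $n$:

- $\pi_n$ is the conjunction, from top to bottom, of the labels of the nodes where the path turns left (the *leftish ancestors* of $n$).
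- $L(n)$ is the set of left children of the nodes where the path turns right.

*Example 1.* Let the root have label $B(x)$, and let its right child be a no-leaf. Let its left child have label $E(x,y)\wedge\neg R(y)$, with a no-leaf $u$ on the left and a yes-leaf $v$ on the right. Then $\pi_v=B(x)$, $L(v)=\{u\}$, and

$$\Phi_T=\beta_v\equiv(\exists x)B(x)\wedge\neg(\exists x,y)\big(B(x)\wedge E(x,y)\wedge\neg R(y)\big).$$

### 3.1 Safety

A FOLDT is *safe* if the following holds at every internal node $p$: each variable of a negative literal of $\lambda_p$ occurs in a positive literal standing earlier in $\pi_p\wedge\lambda_p$. The tree of Example 1 is safe.

## 4 The expressive power of safe FOLDTs

**Theorem 1 (Gillis and Van den Bussche [3]).** *Safe FOLDTs and boolean combinations of safe existential sentences express the same boolean queries.*

Here a conjunction of literals is called *safe* if each of its variables occurs in one of its positive literals. A *safe existential sentence* is the existential closure of a disjunction of safe conjunctions. Boolean combinations are formed with $\wedge$, $\vee$ and $\neg$.

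Lemma 1 states the recurrence. Lemmas 2 and 3 derive the two directions of the theorem from it.

**Lemma 1.** *For every node $n$ of a FOLDT,*

$$\beta_n\;\equiv\;\exists\pi_n\wedge\bigwedge_{u\in L(n)}\neg\beta_u .$$

*Proof.* Follow the definition of $\alpha_n$ along the path to $n$. A left turn at $p$ contributes the conjunct $\lambda_p$, and these conjuncts make up $\pi_n$. A right turn at $p$ contributes $\neg\exists(\alpha_p\wedge\lambda_p)$, which is $\neg\beta_u$ for the left child $u$ of $p$. Hence $\alpha_n\equiv\pi_n\wedge\bigwedge_{u\in L(n)}\neg\beta_u$. Each $\beta_u$ is a sentence, so taking existential closures and applying (2) gives the claim. □

**Lemma 2.** *If $T$ is a safe FOLDT, then $\Phi_T$ is equivalent to a boolean combination of safe existential sentences.*

*Proof.* Each $\pi_n$ is a safe conjunction. Indeed, a negative literal of $\pi_n$ comes from $\lambda_p$ for some leftish ancestor $p$ of $n$. Its variables therefore occur in positive literals of $\pi_p\wedge\lambda_p$, which is an initial part of $\pi_n$.

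The nodes of $L(n)$ precede $n$ in preorder. By Lemma 1 and induction along this order, every $\beta_n$ is equivalent to a boolean combination of the safe existential sentences $\exists\pi_w$, with $w$ a node of $T$. Hence so is $\Phi_T$. □

For the converse, let $\chi$ be a boolean combination of safe existential sentences. By (1), we may take it to be a boolean combination of $\exists\gamma_1,\dots,\exists\gamma_k$, where the $\gamma_i$ are safe conjunctions. The answer of $\chi$ on an interpretation $I$ depends only on the set

$$S(I):=\{i\mid I\models\exists\gamma_i\}.$$

So it equals $f(S(I))$ for some function $f$ from the subsets of $\{1,\dots,k\}$ to $\{\text{yes},\text{no}\}$.

Rename variables so that no two $\gamma_i$ share one. For $S\subseteq\{1,\dots,k\}$, let $\gamma_S$ be $\bigwedge_{i\in S}\gamma_i$, written with the positive literals first. By (2),

$$I\models\exists\gamma_S\iff S\subseteq S(I). \tag{3}$$

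List all subsets of $\{1,\dots,k\}$ by nonincreasing size as $S_1,\dots,S_m$, so that $S_m=\emptyset$. Let $T_\chi$ be the tree

$$\textbf{if }\gamma_{S_1}\textbf{ then }f(S_1)\textbf{ else }\cdots\textbf{ if }\gamma_{S_{m-1}}\textbf{ then }f(S_{m-1})\textbf{ else }f(S_m).$$

That is, the internal nodes form a chain of right children labeled $\gamma_{S_1},\dots,\gamma_{S_{m-1}}$. The leaves, from left to right, are $\ell_1,\dots,\ell_m$, and $\ell_j$ is labeled $f(S_j)$.

**Lemma 3.** *The FOLDT $T_\chi$ is safe, and $\Phi_{T_\chi}\equiv\chi$.*

*Proof.* Every internal label is a safe conjunction with its positive literals first, so the tree is safe.

For all $j\le m$ we have $\pi_{\ell_j}=\gamma_{S_j}$ and $L(\ell_j)=\{\ell_1,\dots,\ell_{j-1}\}$. So for any interpretation $I$, Lemma 1 and (3) give

$$I\models\beta_{\ell_j}\iff S_j\subseteq S(I)\ \text{ and }\ I\not\models\beta_{\ell_i}\text{ for all }i<j.$$

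Let $t$ be the index with $S_t=S(I)$. No subset of $S_t$ is listed before $S_t$, so $\beta_{\ell_j}$ is false in $I$ for $j<t$. Therefore $\beta_{\ell_t}$ is true, and this makes $\beta_{\ell_j}$ false for $j>t$. The answer of $T_\chi$ on $I$ is thus the label of $\ell_t$, which is $f(S(I))$. □

This completes the proof of Theorem 1.

## 5 Discussion

The tree $T_\chi$ has $2^k$ leaves, and the boolean structure of $\chi$ affects only their labels. This is why one construction replaces three. Theorem 1 makes no claim about size, and for particular sentences the constructions of [3] give much smaller trees.

The proof never looks inside an atom, so it also applies if equality atoms are admitted in both trees and sentences. The two sides must use the same literals, as they implicitly do in [3], where disjuncts become node labels. To see why, take a one-element and a two-element interpretation in which all relations are full. They agree on every equality-free sentence, hence on every equality-free FOLDT, but not on $(\exists x,y)(R(x)\wedge R(y)\wedge x\neq y)$.

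Finally, Lemma 1 does not use safety. Omitting the safety checks from Lemmas 2 and 3 shows that, under the semantics $\Phi_T$, arbitrary FOLDTs express exactly the boolean combinations of existential sentences built from the same literals. For unsafe trees, $\Phi_T$ can differ from the original Prolog semantics, as noted in [3]. We make no claim about that semantics.
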